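# Robust Learning from Relational Data via Subsampling: Adaptive and Oblivious Adversaries Are Equivalent at Every Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in robust learning is whether an *adaptive* adversary, who sees the sample, is stronger than an *oblivious* one, who only perturbs the data distribution. For independent samples, the two are equivalent up to a polynomial increase in sample size. Networks, comparisons and ratings fall outside this theory, because their records sit on overlapping $k$-sets of sampled entities. We settle the question for every arity $k$. Any algorithm that withstands oblivious corruption with $n$ entities can be made to withstand adaptive corruption, with the same budget and added error $\varepsilon$, using $((n/\varepsilon)^{O(k)}\log d)^{2^k}$ entities. Here $d$ bounds the number of values into which one record can be corrupted. The exponent $2^k$ is optimal: some tasks need constantly many entities under oblivious corruption and $\Omega_k((\log d)^{2^k})$ under adaptive corruption, whatever the algorithm. As a consequence, testing implies distance estimation with polynomial loss for hypergraphs of every uniformity.

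## 1 Introduction

Robustness guarantees are proved in two models. In the oblivious model, data come from a distribution in an uncertainty set around the true one. In the adaptive model, an adversary inspects a clean sample and then edits it. Blanc et al. (2022) asked whether guarantees in the first model always transfer to the second. Blanc and Valiant (2025) showed that they do for independent samples: it suffices to run the algorithm on a random subsample of a polynomially larger dataset.

Much data is instead *relational*. One samples entities, such as users or items, and observes a record for each pair or $k$-set of them. The known equivalence does not cover such data, for three reasons. *(i) Dependence:* records that share an entity are dependent, and keeping only disjoint records destroys signals such as triangles or preference cycles. *(ii) Size:* $m$ sampled entities give the adversary about $m^k$ decisions. *(iii) Coordination:* each entity lies in many records, so the adversary can attach far more information to it than one record holds. This leads to the following questions:

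> *Are adaptive and oblivious adversaries polynomially equivalent on relational data? If so, how does the polynomial depend on the arity?*

One motivation for these questions is the analysis of Wasserstein DPO by Xu et al. (2025). They compare the worst-case loss over a Wasserstein ball around the sample with that over a ball around the population, without bounding the distance between the two centers. They price the transport budget with a multiplier and show that the resulting unconstrained objective is bounded, so that it concentrates. Their two balls are an adaptive and an oblivious adversary facing an algorithm that reads one record.

We compare the two adversaries for arbitrary algorithms. The objective is no longer linear in the data distribution, but a bounded multiplier still removes the budget. The main step is a localization theorem, which we obtain by lowering the arity one level at a time. Our contributions are as follows.

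1. We prove polynomial equivalence for every fixed arity, every dissociated exchangeable data distribution and every transport cost of finite degree (Theorem 1). To our knowledge, this is the first such result for general $k$.
2. We prove a lower bound against all algorithms that matches the dependence $(\log d)^{2^k}$. Even for $d=3$, the overhead can be $n^{2^{k-1}}$ (Theorem 3).
3. We show that the distance to any testable, or nondeterministically testable, hypergraph property can be estimated with polynomial overhead (Theorem 4). No regularity lemma is used.

## 2 Related Work

**Adaptive and oblivious adversaries:** Blanc et al. (2022) proved equivalence for additive noise and for statistical query algorithms. The closest work is Blanc and Valiant (2025), whose cost model we adopt. For $k=1$ they show that $O(n^4\log^2 d/\varepsilon^4)$ samples suffice, and that subsampling needs $\tilde\Omega(n\log d)$. Canonne et al. (2023) and Lechner et al. (2025) separate the models on specific tasks. All of these works assume independent samples.

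**Subsampling and property testing:** Random subinstances preserve the optimum of dense constraint satisfaction problems (Alon et al., 2003). Recent work gives polynomial dependence on the constraint size (Bernasconi et al., 2026) and optimal dependence on the accuracy (Bender and Krauthgamer, 2026; Bei and Wu, 2026). In those problems the variables sit on vertices, whereas ours sit on $k$-sets.

For graphs, testing implies distance estimation (Fischer and Newman, 2007), and Carenini and Seth (2026) obtain polynomial loss by a reduction to vertex variables. For hypergraphs, Joos et al. (2017) prove the implication through hypergraph regularity. Nondeterministic testing was introduced by Lovász and Vesztergombi (2013), and Karpinski and Markó (2015) give iterated-exponential bounds for hypergraphs. We know of no earlier polynomial bound for $k\ge3$.

**Techniques:** Conditioning on a few variables to remove correlations is the pinning method (Montanari, 2008; Raghavendra and Tan, 2012), which Blanc and Valiant also use. Reserving indices to serve as latent variables comes from proofs of the Aldous–Hoover theorem (see Austin, 2008). Our lower bound draws on the row-and-fingerprint protocols of Aaronson and Wigderson (2009) and Chakrabarti et al. (2009), on multilinearity testing (Babai et al., 1991), and on recursive tests for product codes (Ben-Sasson and Sudan, 2006).

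## 3 Preliminaries

**Notations:** We write $[n]=\{1,\dots,n\}$. Entropy $H$ and mutual information $I$ are in nats, and $\mathrm{TV}$ is total variation distance. For a family $Y$ indexed by sets, $Y|_S$ is its restriction to the subsets of $S$. For an injection $\iota$, we put $(Y\circ\iota)_A=Y_{\iota(A)}$.

**Arrays:** A $k$-array is a random family $X=(X_e)$ of *records* in a standard Borel space $\mathcal X$, indexed by the $k$-subsets of $\mathbb N$. It is *exchangeable* if its law is invariant under permutations of $\mathbb N$. It is *dissociated* if its restrictions to disjoint sets are independent. An *array law* is the law of an array with both properties.

For $k=1$, array laws are i.i.d. sequences. For $k=2$, they include stochastic block models and graphons. Records may contain features and random tags of their entities, so comparisons and rankings are also covered.

**Labelings:** A *latent field* is an independent family $U=(U_A)$, indexed by finite sets including $\emptyset$, in which the law of $U_A$ depends only on $|A|$. A *$j$-labeling* is a family $Y=(Y_A)_{|A|\le j}$ of finite-valued random variables, defined jointly with $U$. It is *exchangeable* if the joint law of $(U,Y)$ is permutation invariant. It is *local* if
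$$Y_A=g_{|A|}\big((U_C,V_C)_{C\subseteq A}\big)$$
for a latent field $V$ independent of $U$ and measurable maps $g_{|A|}$ invariant under permutations of $A$.

## 4 Corruption of Relational Data

**Sampling Procedure:** The clean dataset on $m$ entities is $X|_{[m]}$, where $X$ has an array law $\mathsf P$. A measurable cost $c:\mathcal X^2\to[0,\infty]$ with $c(x,x)=0$ describes the possible corruptions. We rescale $c$ so that the budget is $1$. For example, $c(x,y)=\mathbf 1\{x\ne y\}/\rho$ allows a fraction $\rho$ of the records to be changed.

**Definition 1 (Adversaries).** A *coupling* $\gamma$ is the law of an exchangeable dissociated array of pairs $(X_e,Y_e)$ with $X\sim\mathsf P$. Its cost is $\kappa(\gamma)=\mathbb E\,c(X_e,Y_e)$. The *oblivious* adversary chooses a coupling with $\kappa(\gamma)\le1$. The *adaptive* adversary sees $X|_{[m]}$ and chooses any $Y$ with
$$\binom mk^{-1}\sum_{e\subseteq[m]}c(X_e,Y_e)\le1 .$$
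In both cases the learner receives only $Y$.

Thus the oblivious adversary ranges over a Wasserstein ball around the population, and the adaptive one over a ball around the sample.

A *test* is a measurable $[0,1]$-valued function $f$ of the records on $n$ entities. The failure probability of an algorithm is an example. With $F(\gamma)=\mathbb E_\gamma f(Y|_{[n]})$, define
$$\mathcal L^{\rm obl}(f)=\sup_{\kappa(\gamma)\le1}F(\gamma),\qquad \mathcal L^{\rm ada}_m(f)=\mathbb E_X\max_Y\mathbb E_\iota f(Y\circ\iota).$$
The maximum is over adaptive corruptions, and $\iota:[n]\to[m]$ is a uniformly random injection.

## 5 Theoretical Analysis

**Assumption 1 (Degree).** For some $d\ge2$, there are measurable maps $y_1,\dots,y_d$ such that $c(x,y)<\infty$ implies $y\in\{y_1(x),\dots,y_d(x)\}$.

**Remark 1.** For finite $\mathcal X$ one can take $d=|\mathcal X|$. Flipping edges or comparisons has $d=2$, however rich the entity features are. Theorem 3 shows that the assumption cannot be dropped.

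### 5.1 Equivalence of the Two Adversaries

**Theorem 1 (Equivalence).** *Let $n\ge2k$ and $\varepsilon\in(0,1)$, and let Assumption 1 hold. If*
$$m\ge\Big(2^{21}(k+1)^2\,n^{9k+1}\,\varepsilon^{-8}\log(2d)\Big)^{2^k},$$
*then $|\mathcal L^{\rm ada}_m(f)-\mathcal L^{\rm obl}(f)|\le\varepsilon$ for every array law $\mathsf P$ and every test $f$.*

The main ingredient involves no budget. It says that on a small subsample, labels chosen with full knowledge of the sample look like labels produced by a local rule.

**Theorem 2 (Localization).** *Let $n\ge k$, $\Lambda\ge1$, $\varepsilon\in(0,1)$ and $\theta=2(k+1)^2n^{k+1}/\varepsilon^2$. Let $(U,Y)$ be an exchangeable $k$-labeling of $[m]$ with $H(Y_A)\le\Lambda$ for all $A$. If $m\ge(\theta\Lambda)^{2^k}$, then some local $k$-labeling $\hat Y$ satisfies*
$$\mathrm{TV}\big((U,Y)|_{[n]},\,(U,\hat Y)|_{[n]}\big)\le\varepsilon .$$

*Proof sketch.* Set aside at most $\theta\Lambda$ entities. By an entropy argument, the labels on $k$-sets can be resampled independently, each from the data joining its own proper subsets to the reserved entities. That data is a $(k-1)$-labeling whose top labels have entropy at most $\theta\Lambda^2$. After $k$ such squarings, a single global label of entropy below $(\theta\Lambda)^{2^k}$ remains, and it is nearly independent of the subsample. The full proof is in Appendix B.

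For Theorem 1, we replace the budget by a penalty with multiplier at most $n^k$. Slack variables and a second-moment calculation show that the local rule pays little penalty. The full proof is in Appendix C. ∎

**Remark 2.** The Aldous–Hoover theorem describes $Y$ in terms of *some* latent field. Theorem 2 keeps the *given* field $U$. This is what centers the resulting corruption at the population rather than at the sample.

### 5.2 Lower Bound for All Algorithms

**Theorem 3 (The exponent is optimal).** *For each $k\ge1$ there are constants $n_k,d_k,a_k>0$ with the following properties.*

*(i) For every $d\ge d_k$, there are a cost of degree at most $d$ and a hypothesis testing task on $k$-arrays that is solvable with probability $0.99$ from $n_k$ entities under oblivious corruption. Under adaptive corruption, no algorithm solves it with probability $2/3$ from at most $a_k(\log d)^{2^k}$ entities.*

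*(ii) If $k\ge2$ and $n\ge n_k$, the same holds with degree $3$, with $n$ entities under oblivious corruption and $a_kn^{2^{k-1}}$ under adaptive corruption.*

*Proof sketch.* Each entity carries a random point and a bit. The task is to decide whether the bits are noise or the values of one multilinear form of order $2^k$ on $\mathbb F_2^L$. Each record certifies the form by listing its restrictions to a few lines, using $O_k(L)$ bits.

An oblivious adversary who writes consistent certificates is committed to a form that does not depend on the sample, so it cannot predict noise. An adaptive adversary fits the $L^{2^k}$ coefficients to the sample first and then writes honest certificates. The full proof is in Appendix D. ∎

**Remark 3.** For fixed $k$, fixed $n\ge\max(n_k,2k)$ and a fixed small $\varepsilon$, the worst-case sample size is therefore $\Theta((\log d)^{2^k})$. For constant $d\ge3$ and $k\ge2$, the optimal exponent of $n$ lies between $2^{k-1}$ and $(9k+1)2^k$.

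## 6 Algorithms

**Robust learning:** Let $\mathcal A$ be an algorithm that uses $n$ entities.

> **Algorithm 1 (Entity subsampling).**
> 1. Receive a corrupted dataset on $m$ entities.
> 2. Choose $n$ of the entities uniformly at random.
> 3. Run $\mathcal A$ on the records among them.

Apply Theorem 1 to the failure probability of $\mathcal A$. If $\mathcal A$ fails with probability at most $\delta$ under oblivious corruption, then Algorithm 1 fails with probability at most $\delta+\varepsilon$ under adaptive corruption. It calls $\mathcal A$ once.

**Distance estimation:** Let $\Pi'$ be a nonempty family of colorings of the $k$-subsets of $[N]$ with $d\ge2$ colors. Let $\pi$ map colors to $\{0,1\}$, and put $\Pi=\pi(\Pi')$. Distance is the fraction of $k$-sets on which two objects differ.

Suppose a tester, seeing the coloring on $q\ge k$ random vertices, distinguishes members of $\Pi'$ from colorings at distance more than $\varepsilon$ with probability $2/3$. Ordinary testing is the case where $\pi$ is the identity, and general $\pi$ gives nondeterministic testing. Take the majority vote over $O(\log(1/\varepsilon))$ disjoint groups, on $n=O(q\log(1/\varepsilon))$ vertices in total. Let $\mathrm{rej}(Y)$ be its rejection probability, and set
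$$\lambda(X,Y)=\mathbf 1\{X_{[k]}\ne\pi(Y_{[k]})\}+\mathrm{rej}(Y)\in[0,2].$$

> **Algorithm 2 (Distance estimation for a $k$-uniform hypergraph $G$).**
> 1. If $N\le m$, read $G$ and return its distance to $\Pi$.
> 2. Otherwise, draw $m$ independent uniform vertices. Let $X$ be the hypergraph they induce on $[m]$, where sets with a repeated vertex are non-edges.
> 3. Return $\hat\Phi=\min_Y\mathbb E_\iota\lambda(X\circ\iota,Y\circ\iota)$, the minimum being over all colorings $Y$ of the $k$-subsets of $[m]$.

**Theorem 4 (Testing implies estimation).** *If $\varepsilon\le0.01$ and $m\ge\big(2(k+1)^2n^{k+1}\varepsilon^{-2}\log(2d)\big)^{2^k}$, then $\mathbb E|\hat\Phi-\mathrm{dist}(G,\Pi)|\le11\varepsilon$.*

The proof is in Appendix E.

## 7 Conclusions

Subsampling entities turns oblivious robustness into adaptive robustness for relational data of any arity. Each additional level of arity squares the dependence on $\log d$, and no algorithm avoids this. It remains open to find the exact exponents of $n$ and $1/\varepsilon$, and to extend the theory to sparse networks.

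## A Useful Technical Results

**Lemma 1 (Aldous–Hoover; Kallenberg, 2005, Chapter 7; Austin, 2008).** *Every array law is the law of $X_e=W((U_C)_{\emptyset\ne C\subseteq e})$ for i.i.d. uniform variables $U_C$ and a measurable $W$ invariant under permutations of $e$.*

**Lemma 2 (Linearity test; Blum et al., 1993; Goldreich, 2017, Chapter 2).** *Let $\phi$ be a map between finite $\mathbb F_2$-vector spaces. If $\Pr[\phi(a)+\phi(b)\ne\phi(a+b)]\le\delta$ for independent uniform $a,b$, then $\phi$ differs from some linear map on at most a $6\delta$ fraction of inputs.*

We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the following fact, which follows by fixing one argument at a time.

**Lemma 3.** *A nonzero $r$-linear map over $\mathbb F_2$ is nonzero at a uniform point with probability at least $2^{-r}$.*

## B Proof of Localization

Put $\delta=2\varepsilon^2/(k+1)^2\le1$, so that $\theta=4n^{k+1}/\delta$. We prove the following claim by induction on $j$. Its case $j=k$ implies Theorem 2.

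**Claim.** *Let $0\le j\le k$ and $\Lambda\ge1$. Let $(U,Y)$ be an exchangeable $j$-labeling of $[m]$ with*
$$H(Y_A)\le\Lambda^{\,j-|A|+1}\quad\text{for all }|A|\le j,\qquad m\ge(\theta\Lambda)^{2^j}.$$
*Then some local $j$-labeling $\hat Y$ has $\mathrm{TV}((U,Y)|_{[n]},(U,\hat Y)|_{[n]})\le(j+1)\sqrt{\delta/2}$.*

**Base case.** Let $j=0$. Take $\lfloor m/n\rfloor\ge\Lambda/\delta$ disjoint $n$-sets $B$. The families $U|_B$ are independent given $U_\emptyset$, so
$$\sum_BI(Y_\emptyset;U|_B\mid U_\emptyset)\le H(Y_\emptyset)\le\Lambda .$$
The terms are equal by exchangeability, hence $I(Y_\emptyset;U|_{[n]}\mid U_\emptyset)\le\delta$. Use $V_\emptyset$ to draw $\hat Y_\emptyset$ from the conditional law of $Y_\emptyset$ given $U_\emptyset$. Pinsker's inequality gives the claim.

**Choosing the reserved entities.** Let $j\ge1$. For a $j$-set $e$ and a set $T$ disjoint from it, let $Z_{e,T}$ consist of all latent variables and all labels on subsets of $e\cup T$, except $Y_e$. By exchangeability,
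$$h(t)=H(Y_e\mid Z_{e,T})$$
depends only on $t=|T|$. It is nonincreasing and lies in $[0,\Lambda]$.

Let $J=\lceil n^k\Lambda/\delta\rceil$. Then $Jn+j\le\theta\Lambda\le m$, so $h$ is defined up to $Jn$. Some $t\in\{0,n,\dots,(J-1)n\}$ therefore satisfies
$$h(t)-h(t+n)\le\Lambda/J\le\delta/n^k,\qquad t\le\theta\Lambda/4. \tag{1}$$
Let $T$ be the last $t$ elements of $[m]$. It is disjoint from $[n]$.

**Resampling the top labels.** For $A\subseteq[m-t]$, define
$$U'_A=(U_{A\cup C})_{C\subseteq T},\qquad Y'_A=(Y_{A\cup C})_{C\subseteq T,\ |A\cup C|\le j},$$
where $Y'_A$ is defined only for $|A|\le j-1$. Then $U'$ is a latent field and $(U',Y')$ is an exchangeable $(j-1)$-labeling.

The restriction $R=(U',Y')|_{[n]}$ contains everything on $[n]\cup T$ except the labels of the $j$-subsets of $[n]$. Moreover,
$$Z_{e,T}=\big((U'_A)_{A\subseteq e},(Y'_A)_{A\subsetneq e}\big).$$
Let $p(\cdot\mid Z_{e,T})$ be the conditional law of $Y_e$. By exchangeability, one kernel $p$ serves for all $e$. By averaging, we may take it invariant under permutations of $e$.

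Compare the law of $(R,(Y_e)_e)$, where $e$ ranges over the $j$-subsets of $[n]$, with the law that keeps $R$ and draws each $Y_e$ independently from $p(\cdot\mid Z_{e,T})$. The KL divergence of the first from the second is
$$\sum_eH(Y_e\mid Z_{e,T})-H\big((Y_e)_e\mid R\big)\le\sum_e\Big[h(t)-H\big(Y_e\mid R,(Y_{e'})_{e'\ne e}\big)\Big].$$
Each conditional entropy on the right equals $h(t+n-j)\ge h(t+n)$. By (1), the divergence is at most $\delta$. Resampling thus changes the law by at most $\sqrt{\delta/2}$ in total variation.

**Applying the induction hypothesis.** Put $\Lambda'=\Lambda(t+\Lambda)\le\theta\Lambda^2/2$. For $a=j-|A|\ge1$,
$$H(Y'_A)\le\sum_{r=0}^at^r\Lambda^{a-r+1}\le\Lambda(t+\Lambda)^a\le(\Lambda')^{a}.$$
This is the entropy hypothesis at level $j-1$. The size hypothesis also holds:
$$(\theta\Lambda')^{2^{j-1}}\le\tfrac12(\theta\Lambda)^{2^j}\le m/2\le m-t .$$
Hence $R$ is within $j\sqrt{\delta/2}$ of $(U',\hat Y')|_{[n]}$ for some labeling $\hat Y'$ that is local with respect to $U'$.

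For $|A|<j$, let $\hat Y_A$ be the coordinate $C=\emptyset$ of $\hat Y'_A$. For $|e|=j$, use a fresh variable attached to $e$ to draw $\hat Y_e$ from $p(\cdot\mid(U'_A)_{A\subseteq e},(\hat Y'_A)_{A\subsetneq e})$.

The coordinates of $U'$ with $C\ne\emptyset$ form a latent field independent of $U|_{[m-t]}$, so they can be absorbed into $V$. Thus $\hat Y$ is local with respect to $U$. Applying a common kernel does not increase total variation, and the triangle inequality gives the claim. ∎

## C Proof of Equivalence

Write $s=n^k$, $b=4s/\varepsilon$ and $\varepsilon_1=(\varepsilon/(8sb))^2=\varepsilon^4/(2^{10}s^4)$. The hypothesis on $m$ is exactly that of Theorem 2 with accuracy $\varepsilon_1$ and $\Lambda=\log(2d)$. In particular, $k^2/m\le\varepsilon_1$ and $b^4k^2/m\le\varepsilon/2$.

### C.1 Removing the Budget

**Lemma 4 (Bounded multiplier).** *With suprema over all couplings of finite cost,*
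$$\mathcal L^{\rm obl}(f)=\sup_\gamma\min_{0\le\eta\le s}\{F(\gamma)-\eta(\kappa(\gamma)-1)\}=\sup_\gamma\{F(\gamma)-s(\kappa(\gamma)-1)_+\}.$$

*Proof.* The second equality is immediate, and feasible couplings pay no penalty. Suppose $\kappa=\kappa(\gamma)>1$. Independently for each $e$, reset $Y_e$ to $X_e$ with probability $1-1/\kappa$. The result is a coupling of cost $1$. It differs from the original on $[n]$ with probability at most $s(1-1/\kappa)\le s(\kappa-1)$. ∎

### C.2 Simulating the Adaptive Adversary

**Bounded costs and slack variables.** Take an optimal adaptive corruption, and reset every record whose cost exceeds $b$. At most a fraction $1/b$ of the records are reset, so the value drops by at most $s/b=\varepsilon/4$. Let $c_e\in[0,b]$ be the remaining costs and $\bar c\le1$ their average.

Given the sample, draw independent bits $\beta_e$ with mean $1-\bar c$, and put $z_e=c_e+\beta_e-1$. Then $|z_e|\le b$. The conditional means $c_e-\bar c$ are also bounded by $b$, and they average to zero. Two independent uniform $k$-subsets of $[m]$ intersect with probability at most $k^2/m$. Hence a uniform pair of disjoint $k$-sets $e,e'$ satisfies
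$$\mathbb E\,z_ez_{e'}\le2b^2k^2/m\le2b^2\varepsilon_1. \tag{2}$$

**Localization.** Represent $X$ through a latent field $U$ by Lemma 1. Redefine $y_i(x)$ to be $x$ whenever $c(x,y_i(x))>b$. Label each $e$ by $(i,\beta_e)$, where $i$ is the first index for which the corrupted record equals $y_i(X_e)$. Give smaller sets constant labels.

Apply an independent uniform permutation of $[m]$ to both the field and the labels. The result is an exchangeable labeling with entropies at most $\log(2d)$, and its restriction to $[n]$ is the random subsample. Theorem 2 gives a local labeling within $\varepsilon_1$ of it. Decode that labeling into records $\hat Y_e$ and variables $\hat z_e$, with $|\hat z_e|\le b$.

Conditionally on $\omega=(U_\emptyset,V_\emptyset)$, the pair $(X,\hat Y)$ is exchangeable and dissociated. Also $X\sim\mathsf P$, since $X$ does not involve $\omega$. The conditional law is therefore a coupling $\gamma_\omega$, and
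$$\mathcal L^{\rm ada}_m(f)\le\varepsilon/4+\varepsilon_1+\mathbb E\,F(\gamma_\omega). \tag{3}$$

**Bounding the penalty.** Since $n\ge2k$, there are disjoint $k$-sets $e,e'\subseteq[n]$. Given $\omega$, the variables $\hat z_e$ and $\hat z_{e'}$ are independent, with a common mean $\zeta(\omega)\ge\kappa(\gamma_\omega)-1$. By (2) and the total variation bound,
$$\mathbb E\,\zeta^2=\mathbb E\,\hat z_e\hat z_{e'}\le4b^2\varepsilon_1 .$$
Thus $s\,\mathbb E(\kappa(\gamma_\omega)-1)_+\le2sb\sqrt{\varepsilon_1}=\varepsilon/4$. Lemma 4 and (3) give $\mathcal L^{\rm ada}_m(f)\le\mathcal L^{\rm obl}(f)+\varepsilon$.

### C.3 Simulating the Oblivious Adversary

Let $\kappa(\gamma)\le1$. Reset the records of cost above $b$, and then reset each record independently with probability $1/b$. This changes $F$ by at most $2s/b=\varepsilon/2$.

The average cost on $[m]$ now has mean at most $1-1/b$. By dissociation, its variance is at most $b^2k^2/m$. By Chebyshev's inequality, it exceeds $1$ with probability at most $b^4k^2/m\le\varepsilon/2$. Outside that event, the array is a valid adaptive corruption. Hence $\mathcal L^{\rm ada}_m(f)\ge F(\gamma)-\varepsilon$, which completes the proof of Theorem 1. ∎

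## D Proof of the Lower Bound

### D.1 The Task

Let $D=2^k$ and $E=\mathbb F_2^L$. A *form* is a multilinear map into $\mathbb F_2$. Entity $v$ has a *type* $(x_v,y_v)\in E^D\times\mathbb F_2$, where the points $x_v$ are independent and uniform.

A *line* is obtained from $E^D$ by fixing all coordinates but one. A $k$-set $e$ *spans* the line if each fixed coordinate $i$ has the value $x_{v,i}$ for some $v\in e$. A *table* for $e$ assigns a linear form on $E$ to each line that $e$ spans. It can be written with $\ell=Dk^{D-1}L$ bits. The *honest table* of a form $M$ on $E^D$ lists the restrictions of $M$ to these lines.

The record of $e$ consists of the multiset of its types, together with a table or a blank. The task is to distinguish the following two cases.

- **Noise ($\mathsf P_0$):** the bits $y_v$ are independent and uniform, and every record has a blank.
- **Signal ($\mathsf P_M$ for some form $M$):** $y_v=M(x_v)$, and every record has the honest table of $M$.

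Filling in a blank costs $0$, and every other change costs $\infty$. The degree is at most $2^\ell+1$, and signal data cannot be altered.

The records on any $k+1$ entities determine each of their types. Indeed, the $k+1$ multisets sum to $k$ times the full multiset, and subtracting the record that omits $v$ from the full multiset leaves the type of $v$.

The *basic test* reads entities $1,\dots,k+1$ and treats blanks as zero tables. It accepts if some form $M$ agrees with all $k+1$ tables and satisfies $M(x_1)=y_1$. It always accepts signal data.

### D.2 Decoding Rows and Columns

**Lemma 5.** *Let $\phi$ map $E^r$ into a finite $\mathbb F_2$-vector space. For each coordinate, consider the linearity test in that coordinate, with the other coordinates uniform. Let $\delta$ be the sum of the $r$ failure probabilities. Then $\phi$ differs from a multilinear map on an $O_r(\delta)$ fraction of inputs.*

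*Proof.* The case $r=1$ is Lemma 2. For $r>1$, let $M_a$ be a multilinear map nearest to $\phi(\cdot,a)$. By induction and averaging over $a$, we have $\Pr[\phi(p,a)\ne M_a(p)]=O_r(\delta)$.

The test in the last coordinate then shows that $(M_a+M_b+M_{a+b})(p)\ne0$ with probability $O_r(\delta)$. By Lemma 3, $M_a+M_b\ne M_{a+b}$ with probability $O_r(\delta)$. Now apply Lemma 2 to $a\mapsto M_a$. ∎

**Lemma 6.** *Let $(p,R)$ and $(q,S)$ be independent pairs, where $p,q$ are uniform on $E^r$ and $R,S$ are random forms on $E^r$. If $\Pr[R(q)\ne S(p)]\le\delta$, then some fixed form $G$ on $E^{2r}$ satisfies $\Pr[S\ne G(\cdot,q)]=O_r(\delta)$.*

*Proof.* For each value of $p$, let $\phi(p)$ be a form minimizing $\Pr_{q,S}[\phi(p)(q)\ne S(p)]$. Averaged over $p$, this probability is at most $\delta$.

Let $p,p',p''$ be the three points of a linearity test in one coordinate. Each is uniform, and $S(p)+S(p')+S(p'')=0$. Hence $\phi(p)+\phi(p')+\phi(p'')$ vanishes at $q$ except with probability $3\delta$. By Lemma 3, it is the zero form except with probability $3\cdot2^r\delta$.

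Lemma 5 now gives a form $G$ with $\Pr[\phi(p)\ne G(p,\cdot)]=O_r(\delta)$. Therefore $\Pr[G(p,q)\ne S(p)]=O_r(\delta)$. Since $p$ is independent of $(q,S)$, Lemma 3 finishes the proof. ∎

### D.3 Soundness Against Oblivious Corruption

**Lemma 7.** *Let $U_C$, for $\emptyset\ne C\subseteq[k+1]$, be independent, and let $\mathcal F_A=\sigma(U_C:\emptyset\neq C\subseteq A)$. Suppose each type $(x_v,y_v)$ is uniform and $\mathcal F_{\{v\}}$-measurable, and the table of each $k$-set $e$ is $\mathcal F_e$-measurable. Then the basic test rejects with probability at least some $\delta_k>0$ that depends only on $k$.*

*Proof.* Let $\delta$ be the rejection probability. Let $M^*$ be a form witnessing acceptance, and put $M^*=0$ on rejection. We write $\approx$ between two random objects that differ with probability $O_k(\delta)$.

For $I\subseteq[D]$, put $x_v^I=(x_{v,i})_{i\in I}$. For a map $\alpha:[D]\setminus I\to[k+1]$, put $x_\alpha=(x_{\alpha(i),i})_{i\notin I}$. We prove the following for $j=k,k-1,\dots,0$.

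> $(\mathrm H_j)$ Let $|A|=j$, $|I|=2^{k-j}$ and $\alpha:[D]\setminus I\to A$. There is an $\mathcal F_A$-measurable form $G$ on $E^I$ such that $G(x_v^I)\approx M^*(x_\alpha,x_v^I)$ for every $v\in[k+1]$.

For $j=k$, the partial point $x_\alpha$ defines a line spanned by $A$. Take $G$ to be its entry in the table of $A$.

Let $j<k$ and assume $(\mathrm H_{j+1})$. Split $I$ into equal halves $I_0,I_1$, and choose distinct $u,w\notin A$. The hypothesis provides two kinds of forms.

- A form $S$ on $E^{I_0}$, for the set $A\cup\{w\}$ and the extension of $\alpha$ that sends $I_1$ to $w$.
- For each $(j+1)$-set $A'\supset A$ and each $v\in A'$, a form $R_{A',v}$ on $E^{I_1}$, for the set $A'$ and the extension of $\alpha$ that sends $I_0$ to $v$.

They satisfy
$$R_{A',v}(x_w^{I_1})\approx M^*(x_\alpha,x_v^{I_0},x_w^{I_1})\approx S(x_v^{I_0}). \tag{4}$$

Given $\mathcal F_A$, the pairs $(x_u^{I_0},R_{A\cup\{u\},u})$ and $(x_w^{I_1},S)$ are independent and have uniform first entries. Apply Lemma 6 conditionally on $\mathcal F_A$, and average using (4). This gives an $\mathcal F_A$-measurable form $G$ on $E^I$ with
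$$S\approx G(\cdot,x_w^{I_1}). \tag{5}$$

We check that $G$ satisfies $(\mathrm H_j)$. For $v=w$, evaluate (5) at $x_w^{I_0}$ and use $(\mathrm H_{j+1})$ for $S$.

For $v\ne w$, choose a $(j+1)$-set $A'\supseteq A\cup\{v\}$ that avoids $w$. By (4) and (5),
$$R_{A',v}(x_w^{I_1})\approx G(x_v^{I_0},x_w^{I_1}).$$
The forms $R_{A',v}$ and $G(x_v^{I_0},\cdot)$ are $\mathcal F_{A'}$-measurable, and $x_w$ is independent of $\mathcal F_{A'}$. Lemma 3 therefore gives $R_{A',v}\approx G(x_v^{I_0},\cdot)$. Evaluating at $x_v^{I_1}$ and using $(\mathrm H_{j+1})$ for $R_{A',v}$ proves $(\mathrm H_j)$.

Finally, $(\mathrm H_0)$ gives a deterministic form $G$ with $G(x_1)\approx M^*(x_1)\approx y_1$. But $\Pr[G(x_1)\ne y_1]=1/2$, so $\delta=\Omega_k(1)$. ∎

To apply the lemma, represent an oblivious coupling for $\mathsf P_0$ by Lemma 1. The type of $v$ is measurable with respect to $\mathcal F_B$ for every $(k+1)$-set $B\ni v$. Take two such sets that meet only in $v$. Their $\sigma$-fields are independent given $\mathcal F_{\{v\}}$, so the type is almost surely $\mathcal F_{\{v\}}$-measurable.

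Lemma 7 thus applies. By dissociation, repeating the basic test on $O(1/\delta_k)$ disjoint groups solves the task with probability $0.99$.

### D.4 Indistinguishability Under Adaptive Corruption

A sharper form of the next lemma is due to Bhrushundi et al. (2020).

**Lemma 8.** *If $m\le(L/2)^D$, the tensors $x_{v,1}\otimes\dots\otimes x_{v,D}$, for $v\in[m]$, are linearly independent with probability at least $1-mD2^{-L/2}$.*

*Proof.* Fix a subspace $\mathcal S\subseteq E^{\otimes D}$ of dimension $r<(L/2)^D$. For $a\in E$, let $\mathcal S_a=\{z:a\otimes z\in\mathcal S\}$. If $a_1,\dots,a_h$ are linearly independent, the spaces $a_i\otimes\mathcal S_{a_i}$ form a direct sum inside $\mathcal S$.

The vectors $a$ with $\dim\mathcal S_a>2r/L$ therefore span a space of dimension less than $L/2$. A uniform $a$ lies in that span with probability at most $2^{-L/2}$.

Repeat this for all $D$ factors of a random tensor $x$. Except with probability $D2^{-L/2}$, the final space $\{t\in\mathbb F_2:tx\in\mathcal S\}$ has dimension at most $r(2/L)^D<1$, so $x\notin\mathcal S$. Apply this to each of the $m$ tensors, taking $\mathcal S$ to be the span of the earlier ones. ∎

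For $L$ large in terms of $k$, the failure probability is below $1/3$. When the tensors are independent, the linear map $M\mapsto(M(x_v))_{v\le m}$ is onto. The following two experiments then give $(M,y)$ the same law:

- draw $M$ uniformly and set $y_v=M(x_v)$;
- draw the bits $y_v$ uniformly, and then draw $M$ uniformly among the forms that fit them.

Under $\mathsf P_0$, the adaptive adversary draws $M$ as in the second experiment and writes its honest tables, at no cost. The result is at total variation distance less than $1/3$ from a sample of $\mathsf P_M$ with $M$ uniform. No algorithm is correct with probability $2/3$ in both cases.

Taking $L=\lfloor(\log_2d-1)/(Dk^{D-1})\rfloor$ proves Theorem 3(i).

### D.5 Degree Three

Let $k\ge2$. Use the types and tables above for arity $k-1$, so that $D=2^{k-1}$, and encode tables as vectors in $\mathbb F_2^\ell$. Add an independent *role* to each type. With probability $1/2$ the entity is *main*. Otherwise it is a *helper* and carries a uniform vector $r_v\in\mathbb F_2^\ell$.

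A record now consists of the multiset of types and a symbol in $\{\text{blank},0,1\}$. Under $\mathsf P_0$, all symbols are blank. Under $\mathsf P_M$, if $e$ has exactly one helper $u$, its symbol is the inner product of $r_u$ with the honest table of $e\setminus\{u\}$. All other symbols are $0$. Only blanks can be changed, at no cost, so the degree is $3$.

The argument of Section D.4 applies unchanged. More than $(L/2)^{2^{k-1}}$ entities are therefore needed under adaptive corruption.

For oblivious corruption, read a group of $8\ell+4k$ entities. Until the helper vectors span $\mathbb F_2^\ell$, each new entity increases their rank with probability at least $1/4$. By Markov's inequality, with probability at least $1/2$ the group contains $k$ main entities and $\ell$ helpers whose vectors form a basis. In that case, select them using the roles alone. Solve for the tables of the $(k-1)$-sets of the selected main entities, treating blanks as $0$, and run the basic test. In the other case, accept. Signal data are always accepted.

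Under $\mathsf P_0$, represent the coupling as in Section D.3. Condition on all roles in the group and on the latent variables of all subsets of the selected helpers. For a nonempty set $A$ of selected main entities, collect the variables $U_{A\cup C}$, with $C$ a possibly empty set of selected helpers, into one variable.

These variables are independent, the pairs $(x_v,y_v)$ remain uniform, and each decoded table depends only on the variables of its own subsets. By Lemma 7, the group rejects with probability at least $\delta_{k-1}/2$. Repetition solves the task with $O_k(L)$ entities. Choosing $L=\Theta_k(n)$ proves Theorem 3(ii). ∎

## E Proof of Distance Estimation

Assume $N>m$. Then $n^2/N\le n^2/m\le\varepsilon^2$, so $n$ independent vertices are within $\varepsilon$ in total variation of $n$ distinct uniform vertices. On independent vertices, each group errs with probability at most $1/3+0.01$, and the majority errs with probability at most $\varepsilon$. On distinct vertices, the majority therefore errs with probability at most $2\varepsilon$.

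**The population objective.** For a coloring $\chi$ on $[N]$, let $\Phi(\chi)$ be the mean of $\lambda$ on $(G,\chi)$ over $n$ distinct uniform vertices. Thus
$$\Phi(\chi)=\mathrm{dist}(G,\pi(\chi))+\Pr[\chi\text{ is rejected}].$$
Let $\Phi^*=\min_\chi\Phi(\chi)$. The best $\chi\in\Pi'$ gives $\Phi^*\le\mathrm{dist}(G,\Pi)+2\varepsilon$. If $\chi$ is within $\varepsilon$ of $\Pi'$, then $\Phi(\chi)\ge\mathrm{dist}(G,\Pi)-\varepsilon$. Otherwise $\Phi(\chi)\ge1-2\varepsilon$. Hence
$$|\Phi^*-\mathrm{dist}(G,\Pi)|\le2\varepsilon. \tag{6}$$

**Upper bound on the estimate.** Pull an optimal $\chi$ back to the sample, with a default color on sets that repeat a vertex. Let $Z\ge\hat\Phi$ be its sample objective. Then $|\mathbb EZ-\Phi^*|\le2\varepsilon$. Terms of $Z$ on disjoint $n$-sets are independent, so $\mathrm{Var}\,Z\le n^2/m\le\varepsilon^2$.

**Lower bound on the estimate.** Let $U_{\{i\}}\in[N]$ be the $i$-th sampled vertex, and let all other $U_A$ be constant. Randomly permute the sample together with its optimal coloring, and apply Theorem 2. This gives a local labeling whose expected loss is at most $\mathbb E\hat\Phi+2\varepsilon$.

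Run its rule on the vertex set $[N]$, with $U_{\{v\}}=v$ and a fresh field $V$. This produces a random coloring $\chi$. On $n$ distinct uniform vertices, it has the law of the local labeling conditioned on $U_{\{1\}},\dots,U_{\{n\}}$ being distinct. Hence
$$\Phi^*\le\mathbb E\,\Phi(\chi)\le\mathbb E\hat\Phi+4\varepsilon .$$

It follows that $\mathbb E|Z-\hat\Phi|=\mathbb EZ-\mathbb E\hat\Phi\le6\varepsilon$. Together with (6),
$$\mathbb E|\hat\Phi-\mathrm{dist}(G,\Pi)|\le6\varepsilon+\sqrt{\mathrm{Var}\,Z}+2\varepsilon+2\varepsilon\le11\varepsilon.\qquad∎$$

## F Limitations

The dependence on $\log d$ is tight, but the exponents of $n$ and $1/\varepsilon$ are not optimized. For $k=1$, they are worse than those of Blanc and Valiant (2025). The lower bounds use specially constructed costs and tasks, so particular corruption models may admit a smaller overhead. Algorithm 1 requires the subsample to be hidden from the adversary. Algorithm 2 uses polynomially many queries, but its minimization can take exponential time.
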